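\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proofof}[1]{\begin{proof}[\normalfont\textbf{Proof of #1}]}{\end{proof}}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\rstar}{r^{\star}}
\newcommand{\fstar}{f^{\star}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\fapp}{\hat{f}^{\,\mathrm{app}}}
\newcommand{\fref}{\hat{f}^{\,\mathrm{ref}}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
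\newcommand{\calF}{\mathcal{F}}
\newcommand{\RN}{\widehat{\mathcal{R}}_{N}}
\newcommand{\SN}{\widehat{\mathcal{S}}_{N}}
\newcommand{\Dhat}{\widehat{\mathcal{D}}}
\newcommand{\Split}{\widehat{\mathcal{C}}_{j}}
\newcommand{\Res}{\widehat{\Delta}_{j}}
\newcommand{\Opt}{\hat{\varepsilon}_{K,L}}
\newcommand{\kr}{\kappa_{\mathrm{r}}}
\newcommand{\kin}{\kappa_{\mathrm{in}}}
\newcommand{\abar}{\bar{\alpha}}

\title{\bfseries Hellinger Decision Trees: An Elementary Proof\\of the Unified Finite-Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hellinger decision trees estimate a log density ratio by Newton boosting followed by clipping. Liu and Guo recently bounded the excess risk of this estimator without requiring the ratio or its reciprocal to be bounded. Their proof uses pseudodimension, Haussler's packing bound, and local Rademacher complexities, together with a second empirical-process argument for the effect of clipping. We give a short, self-contained proof of their main theorem in full. Its only probabilistic tools are Markov's inequality and a finite union bound. The key step is an exact product formula for the excess loss after the transformation \( t \mapsto t/(1+\lambda t) \). This formula controls deviations in both directions and bounds the population risk of the clipped estimator directly through the empirical risk of the unclipped one. The argument also gives explicit constants and removes one logarithmic factor from the estimation term.

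\medskip
\noindent\textbf{Keywords:} Density ratio estimation, Hellinger risk, Newton boosting, clipping, oracle inequality
\end{abstract}

\section{Introduction}
\label{sec:intro}

The density ratio \( \rstar = \dd P/\dd Q \) shows where two distributions differ and by how much. Its logarithm minimizes the \emph{balanced Hellinger risk}, an exponential classification risk that weights \( P \) and \( Q \) equally, and so it can be learned from two samples by boosting trees \citep{Awaya}. \citet{LiuGuo} analyze a Newton boosting algorithm for this risk. Their main result (Theorem~5 of their paper) is a high-probability bound on the excess risk of the clipped output. Under tail and smoothness conditions and a condition on the progress of training, it gives the rate \( N^{-2\alpha/(2\alpha+d)} \), up to logarithms, for an \( \alpha \)-H\"older log ratio on \( \bbR^{d} \).

Most of their proof addresses two difficulties. First, a fast rate is needed uniformly over data-dependent tree ensembles. They obtain it from a pseudodimension estimate, the packing bound of \citet{Haussler}, a variance inequality, and a theorem of \citet{BBM} that rests on Talagrand's inequality. Second, boosting reduces the empirical risk of the \emph{unclipped} ensemble, and clipping may raise that risk. They bound the increase by integrating over level sets and applying another uniform deviation inequality to those sets.

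This paper resolves both difficulties with one calculation. After a rational transformation, the pointwise excess risk becomes a multiple of a product of two factors. Both factors shrink as the prediction moves toward the target, so clipping can only help wherever the target lies in the clipping range. The same transformation is what appears when Markov's inequality is applied to a suitable product over the observations.

\medskip
\noindent\textbf{Contributions.} The theorem, the algorithm, and the comparison trees are due to \citet{LiuGuo}. Our contribution is the following simplification of the analysis.
\begin{enumerate}
\item \textbf{One inequality for estimation and clipping.} Theorem~\ref{thm:estimation} bounds the excess risk of a clipped ensemble in terms of its empirical risk before clipping. It follows from the identity \eqref{eq:identity} and one counting lemma. No VC theory, symmetrization, localization, or variance bound is used.
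\item \textbf{The unified bound at full strength.} Theorem~\ref{thm:unified} recovers both assertions of their main theorem, for the same range of parameters and with sample-dependent split points. It also replaces \( \log(dKL)\log N \) by \( \log(dKLN) \). No result from their paper or from empirical process theory is invoked.
\end{enumerate}

\noindent\textbf{Paper organization.} Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:main} states three error bounds and the theorem they imply. Section~\ref{sec:related} discusses the origins of the ideas. All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation and Algorithm}
\label{sec:problem}

We recall the risk and the training procedure of \citet{LiuGuo}, largely in their notation.

\subsection{Balanced Hellinger Risk}

Let \( P \) and \( Q \) be mutually absolutely continuous distributions on \( \bbR^{d} \), with positive densities \( p \) and \( q \) relative to \( \mu = P+Q \). Put \( \rstar = p/q \) and \( \fstar = \log\rstar \). The data are independent i.i.d.\ samples \( X_{1},\dots,X_{N} \sim P \) and \( X'_{1},\dots,X'_{N} \sim Q \), with empirical distributions \( P_{N} \) and \( Q_{N} \). The population and empirical risks are
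\[
\calR[f] = \tfrac12 \bbE_{P}[\ee^{-f/2}] + \tfrac12 \bbE_{Q}[\ee^{f/2}],
\qquad
\RN[f] = \tfrac12 \bbE_{P_{N}}[\ee^{-f/2}] + \tfrac12 \bbE_{Q_{N}}[\ee^{f/2}].
\]
The integrand \( \Phi_{f} = (p\ee^{-f/2} + q\ee^{f/2})/2 \) of \( \calR[f] \) is smallest at \( f = \fstar \), where it equals \( \sqrt{pq} \). The excess risk is therefore
\[
\calE[f] = \calR[f] - \calR[\fstar] = \int \rho_{f}\,\dd\mu,
\qquad
\rho_{f} = \Phi_{f} - \sqrt{pq} \ge 0.
\]

\subsection{Hellinger Decision Trees and Newton Boosting}

A \emph{tree} is a function that is constant on each cell, or \emph{leaf}, of a partition obtained from \( \bbR^{d} \) by repeatedly splitting a cell according to whether \( x^{(j)} \le c \). The algorithm takes an iteration count \( K \), a leaf limit \( L \), a learning rate \( \nu \), a clipping threshold \( B_{N} \), and finite sets \( \Split \) of allowed split points for \( j = 1,\dots,d \). These sets can be chosen after seeing the data.

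Start from \( \fhat_{0} = 0 \). Given \( \fhat_{t} \) and a region \( A \), let
\[
\hat{a}_{t}(A) = \bbE_{P_{N}}[\ind{A}\ee^{-\fhat_{t}/2}],
\qquad
\hat{b}_{t}(A) = \bbE_{Q_{N}}[\ind{A}\ee^{\fhat_{t}/2}].
\]
A partition \( \widehat{\Pi}_{t} \) with at most \( L \) leaves is grown by choosing allowed splits greedily to increase the \emph{second-order decrease} \( \Dhat_{t} \), and a damped Newton step is taken on each leaf:
\begin{equation}
\label{eq:update}
\Dhat_{t} = \sum_{A\in\widehat{\Pi}_{t}} \frac{(\hat{a}_{t}(A)-\hat{b}_{t}(A))^{2}}{4(\hat{a}_{t}(A)+\hat{b}_{t}(A))},
\qquad
\fhat_{t+1} = \fhat_{t} + 2\nu \sum_{A\in\widehat{\Pi}_{t}} \frac{\hat{a}_{t}(A)-\hat{b}_{t}(A)}{\hat{a}_{t}(A)+\hat{b}_{t}(A)}\,\ind{A}.
\end{equation}
Here \( 0/0 = 0 \). The output is \( \fhat_{K,B_{N}} = \Clip\fhat_{K} \), where \( \Clip f = \max\{-B_{N},\min\{B_{N},f\}\} \).

For \( M \ge 1 \), let \( \calF_{M} \) consist of all sums of at most \( K \) trees, each with at most \( L \) leaves, arbitrary real split points, and leaf values in \( [-M,M] \). This class does not depend on the data, and \eqref{eq:update} shows that \( \fhat_{K} \in \calF_{2} \). We write \( \Clip\calF_{M} = \{\Clip f \mid f \in \calF_{M}\} \).

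\section{Main Results}
\label{sec:main}

We treat the estimation, approximation, and optimization errors in turn and then combine them. Throughout, integers \( N \ge 1 \), \( K \ge 1 \), \( L > 2d \) and real numbers \( u_{N} > 0 \), \( B_{N} > 0 \), \( 0 < \nu \le 1 \) are fixed before training.

\subsection{Assumptions and Error Decomposition}

All four assumptions are those of \citet{LiuGuo}. Three concern the distributions. The fourth concerns training and appears in Section~\ref{sec:optimization}.

\begin{assumption}[Tails of the density ratio]
\label{asm:ratio}
For some \( \kr > 0 \), both \( \bbE_{Q}[\exp(\rstar/\kr)] \) and \( \bbE_{P}[\exp((\rstar)^{-1}/\kr)] \) are at most \( 2 \).
\end{assumption}

\begin{assumption}[Tails of the input distributions]
\label{asm:input}
For some \( \kin > 0 \), both \( \bbE_{P}[\exp(\|X\|_{\infty}/\kin)] \) and \( \bbE_{Q}[\exp(\|X'\|_{\infty}/\kin)] \) are at most \( 2 \).
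\end{assumption}

\begin{assumption}[Local smoothness]
\label{asm:smooth}
For some \( \alpha_{1},\dots,\alpha_{d} \in (0,1] \), \( H_{0} > 0 \), and \( \zeta \ge 0 \), a version of \( \fstar \) defined on all of \( \bbR^{d} \) satisfies
\[
|\fstar(x)-\fstar(y)| \le H_{0}(1+u)^{\zeta} \sum_{j=1}^{d} \left( \frac{|x^{(j)}-y^{(j)}|}{2u} \right)^{\alpha_{j}}
\quad \text{for all } u > 0 \text{ and } x,y \in [-u,u]^{d}.
\]
\end{assumption}

Set \( \abar^{-1} = \sum_{j} \alpha_{j}^{-1} \). We separate the region where the target lies in the clipping range from its complement by writing
\[
\Omega = \{|\fstar| \le B_{N}\},
\qquad
\beta = \ee^{B_{N}/2},
\qquad
\calE_{\Omega}[f] = \int_{\Omega} \rho_{f}\,\dd\mu,
\qquad
\tau = \frac{\beta}{2} \int_{\Omega^{c}} (p+q)\,\dd\mu.
\]
If \( |g| \le B_{N} \), then \( \Phi_{g} \le \beta(p+q)/2 \). Hence every measurable \( f \) satisfies
\begin{equation}
\label{eq:decomposition}
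\calE[\Clip f] \le \calE_{\Omega}[\Clip f] + \tau.
\end{equation}

\subsection{Estimation Error}

Center the two losses on \( \Omega \), leaving them unchanged elsewhere:
\[
\xi_{f} = \ee^{-f/2} - \ee^{-\fstar/2}\ind{\Omega},
\qquad
\xi'_{f} = \ee^{f/2} - \ee^{\fstar/2}\ind{\Omega}.
\]
For a real \( \lambda \) such that \( 1+\lambda\xi_{f} \) and \( 1+\lambda\xi'_{f} \) are positive, define
\[
\psi_{\lambda}(t) = \frac{t}{1+\lambda t},
\qquad
\Psi_{\lambda,f} = \tfrac12\, p\,\psi_{\lambda}(\xi_{f}) + \tfrac12\, q\,\psi_{\lambda}(\xi'_{f}).
\]
Our proof rests on the following product formula, valid on \( \Omega \):
\begin{equation}
\label{eq:identity}
\Psi_{\lambda,f}
= \frac{\sqrt{pq}-\lambda(p+q)}{2}\, |\psi_{\lambda}(\xi_{f})|\,|\psi_{\lambda}(\xi'_{f})|
= \frac{1-2\lambda\cosh(\fstar/2)}{(1+\lambda\xi_{f})(1+\lambda\xi'_{f})}\,\rho_{f}.
\end{equation}
For small \( |\lambda| \), the middle expression shows that clipping \( f \) cannot increase \( \Psi_{\lambda,f} \). The last one shows that, after clipping, \( \Psi_{\lambda,f} \) is comparable to \( \rho_{f} \). Markov's inequality, used with each sign of \( \lambda \), turns these two facts into the next theorem. It requires none of the four assumptions.

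\begin{theorem}[Estimation error, including clipping]
\label{thm:estimation}
Let \( M \ge 1 \) and \( 0 < \delta < 1 \), and put
\begin{equation}
\label{eq:gamma}
\gamma = \frac{4KL\log(2dKLMN) + \log(6/\delta)}{N}.
\end{equation}
With probability at least \( 1-\delta \), all \( f \in \calF_{M} \cup \Clip\calF_{M} \) and \( g \in \Clip\calF_{M} \) satisfy
\begin{equation}
\label{eq:oracle}
\calE[\Clip f] \le \tfrac52 \bigl( \RN[f]-\RN[g] \bigr) + 5\calE_{\Omega}[g] + 5\tau + 20\beta\gamma.
\end{equation}
\end{theorem}

The right-hand side contains the empirical risk of \( f \) itself, which is the quantity that boosting decreases. Appendix~\ref{app:estimation} proves both \eqref{eq:identity} and the theorem.

\subsection{Approximation Error}

We use the comparison trees of \citet{LiuGuo}. As in their paper, each \( \Split \) contains \( \pm u_{N} \), and \( \Res \) denotes the largest distance from a point of \( [-u_{N},u_{N}] \) to \( \Split \cap [-u_{N},u_{N}] \). The allowed points thus cut \( (-u_{N},u_{N}] \) into intervals of length at most \( 2\Res \).

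Let \( J_{j} = \lfloor (L-2d)^{\abar/\alpha_{j}} \rfloor \). Working from the left, merge these intervals into blocks that are as long as possible without exceeding \( 2u_{N}/J_{j} + 2\Res \). Every block but the last is longer than \( 2u_{N}/J_{j} \), so there are at most \( J_{j} \) blocks. Now isolate the cube \( (-u_{N},u_{N}]^{d} \) by \( 2d \) splits and divide it into products of blocks. The resulting partition has at most \( 2d + \prod_{j} J_{j} \le L \) leaves.

Consider the trees on this partition that vanish outside the cube and take values in \( [-B_{N},B_{N}] \). Let \( \fapp \) be the one that agrees with \( \Clip\fstar \) at the midpoint of each inner leaf, and let \( \fref \) be one that minimizes \( \RN \). In particular,
\begin{equation}
\label{eq:ref}
\RN[\fref] \le \RN[\fapp].
\end{equation}

\begin{theorem}[Approximation error]
\label{thm:approximation}
Under Assumptions~\ref{asm:ratio}--\ref{asm:smooth}, for any allowed split points,
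\[
\calE_{\Omega}[\fapp] \le 3d^{2}E_{2} + 2\exp\left(-\frac{u_{N}}{\kin}\right),
\qquad
\tau \le 5\kr^{3/2}\exp\left(-\frac{\ee^{B_{N}}}{2\kr}\right),
\]
where
\begin{equation}
\label{eq:E2}
E_{2} = \ee^{B_{N}/2} H_{0}^{2}(1+u_{N})^{2\zeta} \Biggl( L^{-2\abar} + \sum_{j=1}^{d} \biggl( \frac{\Res}{u_{N}} \biggr)^{2\alpha_{j}} \Biggr).
\end{equation}
\end{theorem}

The proof in Appendix~\ref{app:approximation} follows theirs, with a shorter tail estimate.

\subsection{Optimization Error}
\label{sec:optimization}

Because Theorem~\ref{thm:estimation} already accounts for clipping, this part of the analysis is deterministic.

\begin{assumption}[Progress toward the comparison tree]
\label{asm:progress}
For a constant \( \omega \in (0,1] \) independent of \( N \), the trajectory satisfies \( 2\Dhat_{t} \ge \omega(\RN[\fhat_{t}]-\RN[\fref]) \) whenever \( 0 \le t < K \) and \( \RN[\fhat_{t}] > \RN[\fref] \).
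\end{assumption}

\begin{theorem}[Optimization error]
\label{thm:optimization}
Every iteration satisfies \( \RN[\fhat_{t}]-\RN[\fhat_{t+1}] \ge (2\nu-\nu^{2})\Dhat_{t} \). Under Assumption~\ref{asm:progress}, it follows that
\begin{equation}
\label{eq:E3}
\RN[\fhat_{K}]-\RN[\fref] \le E_{3},
\qquad \text{where } E_{3} = \exp\left( -\frac{2\nu-\nu^{2}}{2}\,\omega K \right).
\end{equation}
\end{theorem}

Both inequalities are due to \citet{LiuGuo}. Appendix~\ref{app:optimization} obtains them from a power series with nonnegative terms.

\subsection{Unified Bound and Convergence Rate}

Combining the three results gives the main theorem. Everything before the word ``Moreover'' is Theorem~5 of \citet{LiuGuo}.

\begin{theorem}[Unified finite-sample bound]
\label{thm:unified}
Let Assumptions~\ref{asm:ratio}--\ref{asm:smooth} hold, and let \( 0 < \delta < 1 \). Take \( E_{2} \) and \( E_{3} \) from \eqref{eq:E2} and \eqref{eq:E3}, and set
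\[
E_{1} = \ee^{B_{N}/2}\,\frac{KL\log(dKL)\log N + \log(8/\delta)}{N},
\qquad
E_{4} = \exp\left(-\frac{\ee^{B_{N}}}{8\kr}\right) + \exp\left(-\frac{u_{N}}{\kin}\right).
\]
On an event of probability at least \( 1-\delta \), the bound
\begin{equation}
\label{eq:main}
\calE[\fhat_{K,B_{N}}] \le C(E_{1}+E_{2}+E_{3}+E_{4})
\end{equation}
holds for all trajectories that satisfy Assumption~\ref{asm:progress}. On the same event, it holds for all trajectories if \( E_{3} \) is replaced by \( \Opt = \max\{0,\ \RN[\fhat_{K,B_{N}}]-\RN[\fref]\} \).

Moreover, \( C \) depends only on \( d \) and \( \kr \), and both assertions hold with \eqref{eq:main} replaced by
\begin{equation}
\label{eq:sharp}
\calE[\fhat_{K,B_{N}}] \le 240E'_{1} + 15d^{2}E_{2} + \tfrac52 E_{3}
+ 25\kr^{3/2}\exp\left(-\frac{\ee^{B_{N}}}{2\kr}\right) + 10\exp\left(-\frac{u_{N}}{\kin}\right),
\end{equation}
where \( E'_{1} = \ee^{B_{N}/2}(KL\log(dKLN)+\log(8/\delta))/N \).
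\end{theorem}

\begin{corollary}[Explicit convergence rate]
\label{cor:rate}
Let Assumptions~\ref{asm:ratio}--\ref{asm:progress} hold, let \( s \in \{2,3\} \), and choose
\begin{align*}
\ee^{B_{N}} &= 8\kr\log N, & u_{N} &= \kin\log N, \\
K &= \left\lceil \frac{2\log N}{(2\nu-\nu^{2})\omega} \right\rceil, &
L &= \left\lceil \bigl( N(\log N)^{2\zeta-s} \bigr)^{1/(2\abar+1)} \right\rceil,
\end{align*}
with \( N \) large enough that \( B_{N} > 0 \) and \( L > 2d \). Suppose that \( \Res/u_{N} \le C_{\mathrm{grid}}L^{-\abar/\alpha_{j}} \) for all \( j \) and a fixed \( C_{\mathrm{grid}} \). Then, with probability at least \( 1-\delta \) and with \( C \) independent of \( N \) and \( \delta \),
\[
\calE[\fhat_{K,B_{N}}] \le C \left( N^{-\frac{2\abar}{2\abar+1}} (\log N)^{\frac{(2s+1)\abar+2\zeta+1/2}{2\abar+1}} + \frac{(\log N)^{1/2}\log(8/\delta)}{N} \right).
\]
\end{corollary}

The case \( s = 3 \) is their Corollary~6, and \( s = 2 \) gives a smaller power of the logarithm. Both results are proved in Appendix~\ref{app:unified}.

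\section{Related Work and Discussion}
\label{sec:related}

We first compare our argument with earlier analyses of boosted trees, and then identify the general techniques it borrows.

\subsection{Density Ratio Estimation and Boosted Trees}

\citet{Awaya} fit additive trees under the same risk, up to scaling and reparametrization, and explain its relation to the exponential loss and the Hellinger distance. \citet{XuGhoshTan} prove oracle inequalities for single trees that minimize the empirical risk in regression and classification. \citet{Sun} and \citet{Zozoulenko} study the convergence of the training loss under Newton boosting, assuming that the weak learners make sufficient progress.

The proof of \citet{LiuGuo} is the only earlier proof of \eqref{eq:main} known to us. We retain their comparison trees, their Taylor estimate of the approximation error, and their contraction argument for the training loss. Identity \eqref{eq:identity} takes the place of both their variance inequality and their level-set analysis of clipping. Lemma~\ref{lem:markov} takes the place of their pseudodimension, packing, and local Rademacher arguments. Counting suffices there because Newton leaf values are bounded, a fact they use only for optimization. We do not reprove the results of their paper that our route to the main theorem does not need, such as the two-sided deviation bound for unrestricted leaf values and the validation bound.

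\subsection{Brackets, Truncation, and Clipping}

Applying Markov's inequality to a product of upper brackets is a classical method for likelihood estimators; see \citet{WongShen} and \citet{Zhang}. Lemma~\ref{lem:markov} is an instance of this method. Its rounding of split points by quantiles comes from the usual bracketing proof of the Glivenko--Cantelli theorem \citep[Chapter~19]{vdV}.

Passing a loss difference through a truncating transformation is also an established idea. Examples are the truncated log-likelihood ratios of \citet{WongShen}, the soft truncation of \citet{AudibertCatoni}, and the bounded substitutes for the logarithm in \citet{BaraudBirge}. The ingredient that we have not seen elsewhere is the factorization \eqref{eq:identity} and its use for clipping.

Standard oracle inequalities for clipped estimators assume that clipping never increases the loss \citep{SteinwartChristmann}. For the logistic loss, \citet{DellaVecchia} allow an additive error and make it negligible by clipping at level \( \log N \). The corresponding error here is \( \ee^{-B_{N}/2} \), which has order \( (\log N)^{-1/2} \) in Corollary~\ref{cor:rate} and would destroy the rate. Theorem~\ref{thm:estimation} pays only a multiple of the tail term \( \tau \).

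\subsection{Future Work}

\citet{LiuGuo} ask when Assumption~\ref{asm:progress} holds with high probability, and our proof does not settle this. Since \eqref{eq:oracle} depends on training only through the final empirical risk and the class \( \calF_{M} \), any other bound on \( \RN[\fhat_{K}]-\RN[\fref] \) can be substituted for \( E_{3} \). It would also be useful to know which other losses admit a factorization like \eqref{eq:identity}.

\appendix
\section{Proofs}
\label{sec:proofs}

The proofs appear in the order of the statements. We use several times that \( L > 2d \) implies \( L \ge 3 \).

\subsection{Proof of the Estimation Error}
\label{app:estimation}

The following lemma is the only place where the randomness of the samples enters.

\begin{lemma}
\label{lem:markov}
Let \( Z_{1},\dots,Z_{N} \) be i.i.d.\ with law \( W \) on \( \bbR^{d} \) and empirical distribution \( W_{N} \). Let \( k \colon \bbR^{d}\times\bbR \to (0,2] \) be measurable and \( 1 \)-Lipschitz in its second argument, and write \( k_{f}(x) = k(x,f(x)) \). With \( \gamma \) as in \eqref{eq:gamma}, with probability at least \( 1-\delta/6 \),
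\[
\bbE_{W_{N}}[\log k_{f}] \le \bbE_{W}[k_{f}] - 1 + \gamma
\qquad \text{for all } f \in \calF_{M}.
\]
\end{lemma}

\begin{proof}
Put \( m = KLN \), and let \( F_{j} \) be the distribution function of the \( j \)-th coordinate under \( W \). By adding zero trees and redundant splits, represent each \( f \in \calF_{M} \) by exactly \( K \) trees with exactly \( L \) leaves, some possibly empty. Each tree is described by \( L-1 \) successive choices of a leaf, a coordinate \( j \), and a split point \( c \), followed by \( L \) leaf values \( \theta \). The \emph{type} of \( f \) is this description with each \( c \) replaced by \( \lfloor mF_{j}(c) \rfloor \) and each \( \theta \) by \( \lfloor m\theta \rfloor \). The number \( T \) of types satisfies
\[
T \le \bigl( Ld(m+1)(2mM+2) \bigr)^{KL} \le (8dLMm^{2})^{KL} \le (2dKLMN)^{3KL}.
\]

Fix a type and one of its splits. Two members of the type, with split points \( c < c' \) there, disagree on the test exactly when \( c < x^{(j)} \le c' \). This slab has mass \( F_{j}(c')-F_{j}(c) < 1/m \). The union of all these slabs is the union of an increasing sequence of them, so its mass is at most \( 1/m \), even if \( W \) has atoms. Taking the union over all splits gives a set \( S \), determined by the type, with \( W(S) \le K(L-1)/m \).

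A point outside \( S \) reaches corresponding leaves in all members of the type, so their values at that point differ by at most \( K/m \). Thus any two members \( f \) and \( f_{0} \) satisfy
\[
|k_{f}-k_{f_{0}}| \le w, \qquad \text{where } w = K/m + 2\cdot\ind{S} \text{ and } \bbE_{W}[w] \le 2/N.
\]
Fix one \( f_{0} \) in each type and put \( \bar{k} = k_{f_{0}} + w \). Then \( k_{f} \le \bar{k} \le k_{f}+2w \) for every \( f \) of that type. By Markov's inequality and a union bound, with probability at least \( 1-\delta/6 \), every type satisfies
\[
\prod_{i=1}^{N} \bar{k}(Z_{i}) \le \frac{6T}{\delta}\, \bigl( \bbE_{W}[\bar{k}] \bigr)^{N}.
\]
Taking logarithms and using \( \log y \le y-1 \), we get
\[
\bbE_{W_{N}}[\log k_{f}] \le \bbE_{W}[\bar{k}] - 1 + \frac{\log(6T/\delta)}{N}
\le \bbE_{W}[k_{f}] - 1 + \frac{4+\log(6T/\delta)}{N}.
\]
The last fraction is at most \( \gamma \), because \( 4 < 3\log 6 \le KL\log(2dKLMN) \).
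\end{proof}

\begin{proofof}{\eqref{eq:identity}}
Work on \( \Omega \) and omit the subscript \( f \). Since \( p\ee^{-\fstar/2} = q\ee^{\fstar/2} = \sqrt{pq} \), expanding both sides gives
\[
p\xi + q\xi' = 2\rho = -\sqrt{pq}\,\xi\xi'.
\]
In particular, \( \xi\xi' \le 0 \). Over a common denominator,
\[
2\Psi_{\lambda} = \frac{p\xi+q\xi'+\lambda(p+q)\xi\xi'}{(1+\lambda\xi)(1+\lambda\xi')}
= \frac{\bigl( \sqrt{pq}-\lambda(p+q) \bigr)\,|\xi\xi'|}{(1+\lambda\xi)(1+\lambda\xi')}.
\]
This is the first equality. For the second, substitute \( p+q = 2\sqrt{pq}\cosh(\fstar/2) \) and \( \sqrt{pq}\,|\xi\xi'| = 2\rho \).
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:estimation}}
Let \( \lambda = 1/(4\beta) \). We always have \( \xi_{f},\xi'_{f} \ge -\beta \), and \( \xi_{g},\xi'_{g} \le \beta \) when \( |g| \le B_{N} \). Hence the denominators in the definitions of \( \Psi_{\lambda,f} \) and \( \Psi_{-\lambda,g} \) are at least \( 3/4 \).

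\emph{Step 1: pointwise bounds.} On \( \Omega \), we have \( 2\lambda\cosh(\fstar/2) \le 1/2 \), and \( \Clip f \) lies between \( f \) and \( \fstar \). Clipping therefore moves \( \xi_{f} \) and \( \xi'_{f} \) toward zero. Since \( \psi_{\lambda} \) is increasing and vanishes at zero, the middle expression in \eqref{eq:identity} gives \( \Psi_{\lambda,f} \ge \Psi_{\lambda,\Clip f} \).

Next consider the last fraction in \eqref{eq:identity}, for a clipped function and either parameter \( \pm\lambda \). Its numerator lies in \( [1/2,3/2] \). Its denominator lies in \( [3/4,5/4] \), because \( \xi\xi' \le 0 \) puts one factor in \( [3/4,1] \) and the other in \( [1,5/4] \). The fraction therefore lies in \( [2/5,2] \). Outside \( \Omega \) the losses are not centered, so \( \Psi_{\lambda,f} \ge 0 \) and \( \Psi_{-\lambda,g} \le \frac43\Phi_{g} \). Integration yields
\begin{equation}
\label{eq:population}
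\int \Psi_{\lambda,f}\,\dd\mu \ge \tfrac25\,\calE_{\Omega}[\Clip f],
\qquad
\int \Psi_{-\lambda,g}\,\dd\mu \le 2\calE_{\Omega}[g] + \tfrac43\tau.
\end{equation}

\emph{Step 2: passing to the samples.} For \( h \in \calF_{M} \), we apply Lemma~\ref{lem:markov} under \( P \) with \( k_{h} \) equal to each of
\[
\frac{1}{1+\lambda\xi_{h}},
\qquad
\frac{1}{1+\lambda\xi_{\Clip h}},
\qquad
\frac{1}{1-\lambda\xi_{\Clip h}},
\]
and under \( Q \) with \( \xi' \) in place of \( \xi \). All six functions take values in \( (0,4/3] \). To check the Lipschitz condition, write \( k = 1/(1\pm\lambda(\ee^{-z/2}-v)) \) with \( 0 \le v \le \beta \), where \( |z| \le B_{N} \) for the minus sign. We have \( \lambda\ee^{-z/2} \le 1/k \): for the plus sign because \( \lambda v \le 1 \), and for the minus sign because \( \lambda\ee^{-z/2} \le 1/4 \). Thus \( |\partial_{z}k| = \lambda\ee^{-z/2}k^{2}/2 \le k/2 \le 1 \). Composing with \( \Clip \) or replacing \( z \) by \( -z \) preserves the Lipschitz bound.

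For \( k = 1/(1\pm\lambda\xi) \), we have \( \log k \ge \mp\lambda\xi \) and \( k-1 = \mp\lambda\psi_{\pm\lambda}(\xi) \). Put \( \SN[f] = \frac12\bbE_{P_{N}}[\xi_{f}] + \frac12\bbE_{Q_{N}}[\xi'_{f}] \). Average the conclusions of the lemma under \( P \) and \( Q \) and divide by \( \lambda \). With probability at least \( 1-\delta \), all \( f \) and \( g \) in the theorem then satisfy
\begin{equation}
\label{eq:empirical}
\SN[f] \ge \int \Psi_{\lambda,f}\,\dd\mu - 4\beta\gamma,
\qquad
\SN[g] \le \int \Psi_{-\lambda,g}\,\dd\mu + 4\beta\gamma.
\end{equation}

\emph{Step 3: subtracting.} The centering terms cancel, so \( \SN[f]-\SN[g] = \RN[f]-\RN[g] \). By \eqref{eq:population} and \eqref{eq:empirical},
\[
\tfrac25\,\calE_{\Omega}[\Clip f] \le \RN[f]-\RN[g] + 2\calE_{\Omega}[g] + \tfrac43\tau + 8\beta\gamma.
\]
Multiplying by \( 5/2 \) and using \eqref{eq:decomposition} proves \eqref{eq:oracle}.
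\end{proofof}

\subsection{Proof of the Approximation Error}
\label{app:approximation}

\begin{proofof}{Theorem~\ref{thm:approximation}}
Since \( 2J_{j} \ge (L-2d)^{\abar/\alpha_{j}} \), \( L-2d \ge L/(2d+1) \), and \( \abar \le 1/d \), we have \( (2J_{j})^{-\alpha_{j}} \le (2d+1)^{1/d}L^{-\abar} \le 3L^{-\abar} \). A point of the cube is within \( u_{N}/J_{j}+\Res \) of the midpoint of its leaf in coordinate \( j \). Clipping is \( 1 \)-Lipschitz and \( t \mapsto t^{\alpha_{j}} \) is subadditive. On the part of \( \Omega \) inside the cube, Assumption~\ref{asm:smooth} therefore gives
\[
|\fapp-\fstar| \le \eta,
\qquad \text{where }
\eta = H_{0}(1+u_{N})^{\zeta} \Biggl( 3dL^{-\abar} + \sum_{j=1}^{d} \biggl( \frac{\Res}{u_{N}} \biggr)^{\alpha_{j}} \Biggr).
\]
The function \( z \mapsto (p\ee^{-z/2}+q\ee^{z/2})/2 \) is stationary at \( \fstar \), and its second derivative is at most \( \beta(p+q)/8 \) on \( [-B_{N},B_{N}] \). By Taylor's formula, this region contributes at most \( \beta\eta^{2}/8 \) to \( \calE_{\Omega}[\fapp] \), and \( \beta\eta^{2} \le 18d^{2}E_{2} \) by the Cauchy--Schwarz inequality. Outside the cube, \( \fapp = 0 \) and so \( \rho_{\fapp} \le (p+q)/2 \). By Assumption~\ref{asm:input} and Markov's inequality, that region contributes at most \( 2\exp(-u_{N}/\kin) \). This proves the first bound.

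On \( \{\rstar > \beta^{2}\} \), we have \( \beta(p+q)/2 \le (\rstar)^{3/2}q \). Since \( \sup_{t \ge 0} t^{3/2}\ee^{-t/(2\kr)} = (3\kr/\ee)^{3/2} \le \frac54\kr^{3/2} \), on this set
\[
\frac{\beta(p+q)}{2} \le \tfrac54\kr^{3/2}\,\ee^{-\beta^{2}/(2\kr)}\,\ee^{\rstar/\kr}q.
\]
By Assumption~\ref{asm:ratio}, the set contributes at most \( \frac52\kr^{3/2}\ee^{-\beta^{2}/(2\kr)} \) to \( \tau \). Exchanging \( P \) and \( Q \) gives the same bound for \( \{\rstar < \beta^{-2}\} \), which is the rest of \( \Omega^{c} \).
\end{proofof}

\subsection{Proof of the Optimization Error}
\label{app:optimization}

\begin{proofof}{Theorem~\ref{thm:optimization}}
Take a leaf \( A \in \widehat{\Pi}_{t} \) that contains an observation, and write \( a = \hat{a}_{t}(A) \), \( b = \hat{b}_{t}(A) \), and \( z = (a-b)/(a+b) \). The update changes its contribution to \( \RN \) from \( (a+b)/2 \) to \( (a\ee^{-\nu z}+b\ee^{\nu z})/2 \). The decrease is
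\begin{align*}
\frac{a+b}{2}\bigl( 1-\cosh(\nu z)+z\sinh(\nu z) \bigr)
&= \frac{a+b}{2} \sum_{n \ge 1} \frac{(2n-\nu)\,\nu^{2n-1}z^{2n}}{(2n)!} \\
&\ge (2\nu-\nu^{2})\,\frac{(a-b)^{2}}{4(a+b)},
\end{align*}
where we kept only the first of the nonnegative terms. Summing over the leaves proves the first claim. In particular, \( \RN[\fhat_{t}] \) is nonincreasing. Under Assumption~\ref{asm:progress}, each iteration thus multiplies the positive part of \( \RN[\fhat_{t}]-\RN[\fref] \) by at most \( 1-(2\nu-\nu^{2})\omega/2 \). Its initial value is at most \( \RN[0] = 1 \), and \eqref{eq:E3} follows.
\end{proofof}

\subsection{Proofs of the Unified Bound and the Convergence Rate}
\label{app:unified}

\begin{proofof}{Theorem~\ref{thm:unified}}
Since \( |\fhat_{K}| \le 2K \), we always have \( \calE[\fhat_{K,B_{N}}] \le \calR[\fhat_{K,B_{N}}] \le \min\{\beta,\ee^{K}\} \). If \( N = 1 \) or \( \beta \ge N\ee^{K} \), this is at most \( \beta/N \le \min\{E_{1},E'_{1}\} \), and every assertion holds.

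Otherwise, \( N \ge 2 \) and \( B_{N} < 2K+2\log N \le 2KN \). Take \( M = 2KN \), so that \( \fhat_{K} \in \calF_{M} \) and \( \fapp \in \Clip\calF_{M} \) for every sample and every choice of split points. As \( 2dKLMN \le (dKLN)^{3} \), we have \( \beta\gamma \le 12E'_{1} \).

Work on the event of Theorem~\ref{thm:estimation}, with \( g = \fapp \). If the trajectory satisfies Assumption~\ref{asm:progress}, choose \( f = \fhat_{K} \). Then \( \RN[f]-\RN[g] \le E_{3} \) by \eqref{eq:ref} and Theorem~\ref{thm:optimization}. For an arbitrary trajectory, choose \( f = \fhat_{K,B_{N}} \). Then \( \RN[f]-\RN[g] \le \Opt \) by \eqref{eq:ref}. In both cases \( \Clip f = \fhat_{K,B_{N}} \), so inserting Theorem~\ref{thm:approximation} into \eqref{eq:oracle} gives both versions of \eqref{eq:sharp}.

Finally, \( N \ge 2 \) and \( dKL \ge 3 \) imply \( \log(dKLN) \le 3\log(dKL)\log N \). Hence \( E'_{1} \le 3E_{1} \), and both versions of \eqref{eq:main} follow.
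\end{proofof}

\begin{proofof}{Corollary~\ref{cor:rate}}
With the stated parameters, the last three terms of \eqref{eq:sharp} are at most \( C/N \). The quantities \( \ee^{B_{N}} \), \( 1+u_{N} \), \( K \), and \( \log(dKLN) \) are at most \( C\log N \). Using \( s \ge 2 \) and the condition on \( \Res \), we obtain
\[
E'_{1} \le C\,\frac{L(\log N)^{s+1/2} + (\log N)^{1/2}\log(8/\delta)}{N},
\qquad
E_{2} \le C(\log N)^{2\zeta+1/2}L^{-2\abar}.
\]
Substituting the value of \( L \) gives the result.
\end{proofof}

\end{document}
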